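# Sharp Capacity Bounds for Structured Multilayer Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a layered threshold network with $a$ outputs and $\beta$ weight vectors, each of length at most $d$ and shared by at most $\alpha$ nodes. Kröner and Moratz bounded its capacity by $O(\frac{\beta d}{a}\log t)$, where $t=\alpha\beta/a\ge2$. Matching lower bounds have been available only in special cases and only up to constant factors.

We replace this estimate by a smaller, depth-dependent one, which has the right order for all parameter values. Under mild size conditions we also determine the largest capacity up to $o(1)$ stored bits per parameter. Apart from rounding it is
$$\frac{\beta d}{a}\bigl(\log_2t+\log_2\log_2t+\log_2e+o(1)\bigr).$$
The same formula holds for the Vapnik-Chervonenkis dimension, and time delay networks with overlapping windows reach the same number of bits per parameter. For networks with $W$ independent weights we find that the largest Vapnik-Chervonenkis dimension is $W\log_2W+O(W)$.

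## 1 Introduction

Time delay networks [14] and other convolutional architectures apply one weight vector at many nodes. They can therefore have far more connections than free parameters, and one would like to know how many patterns these parameters can store.

The known upper bounds count the activity patterns of the nodes, following Cover [5], Baum and Haussler [3], and Mitchison and Durbin [9]. Shawe-Taylor [12] treated networks with shared weights and several outputs. For such networks Kröner and Moratz [7, Theorem 4] proved the capacity bound
$$c=O\Bigl(\frac{\beta d}{a}\log t\Bigr),\qquad t=\frac{\alpha\beta}{a}\ge2. \tag{1}$$

For one output and $W$ independent weights, Maass [8] showed that the order $W\log W$ is attained; see [2] for an overview. Sakurai [11] obtained upper and lower bounds with explicit leading constants, which differ by a factor of at least two. Unions of $K$ half-spaces in $\mathbb R^d$, $d\ge4$, shatter $\Omega(Kd\log K)$ points [6]. For the disjunction of $h$ nodes sharing one weight vector, Sabato and Tishby [10] placed the dimension between $\lfloor d/3\rfloor\lfloor\log_22h\rfloor$ and $\max\{16,2d\log_2(2eh)\}$. Replica calculations [1] predict that the parity of independent perceptrons attains the leading term of the counting bound on random data. We take the idea of a parity output from that work.

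Here we determine the extremal capacity itself. Section 2 fixes the terminology. Section 3 treats one layer first and then several layers. Theorem 4 gives the exact order for all parameter values, and Theorem 5, our main result, gives the first three terms of the expansion. Theorem 6 expresses the answer through the number of free parameters, and Theorem 7 covers time delay networks. The upper bounds are short refinements of the classical count. Most of the work lies in the constructions that meet them.

## 2 Definitions

We use the model of [7]. An *architecture* has any number of real inputs, followed by $r$ layers of nodes. Edges join consecutive layers only, and the last layer consists of the $a$ outputs. Each layer is partitioned into *node classes*. The nodes of a class have the same positive indegree, and they apply a common weight vector $\mathbf w$ to their numbered incoming edges. A node receiving $\mathbf x$ has activity $[\mathbf w\cdot\mathbf x>0]\in\{0,1\}$, so all thresholds are zero. Different classes choose their vectors independently, and may choose equal ones. The number of *free parameters* is the total length of these vectors.

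The *growth function* $g(m)$ is the largest number of $(m\times a)$ output matrices obtainable on $m$ fixed inputs. The *Vapnik-Chervonenkis dimension* and the *capacity* are
$$d_{VC}=\max\{m\ge0:g(m)=2^{ma}\},\qquad c=\max\{m\ge0:g(m)\ge2^{ma-1}\}.$$
Inputs on which every output matrix occurs are *shattered*. We write $d^*_{VC}\le c^*$ for the maxima over all architectures with $a$ outputs, at most $r$ layers, at most $\beta$ classes, class sizes at most $\alpha$, and indegrees at most $d$.

Let $\mathcal F(K,h,d)$ be the one-layer architecture with $K$ classes of $h$ nodes of indegree $d$, in which no two nodes have an input in common. The nodes of each class are numbered $0,\dots,h-1$. We also speak of shattering by a fixed Boolean function of its activities, such as their disjunction or parity.

Throughout, $\log=\log_2$, all implied constants are absolute, and
$$\Lambda(t):=\log(e\,t\log t).$$
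Multiplying $t$ by $1+O(1/\log t)$ changes $\Lambda(t)$ by $O(1/\log t)$.

## 3 Sharp bounds for the capacity

Two transformations reduce our constructions to one output and small indegree. The second is the device of [10, Lemma 9].

**Lemma 1.** *(a) Suppose an architecture with one output, $B$ classes of size at most $h$, and $P$ free parameters shatters $M$ inputs. Let $1\le s\le a$. Then there is an architecture with $a$ outputs and the same depth and indegrees that has $\lceil a/s\rceil B$ classes of size at most $sh$, has $\lceil a/s\rceil P$ free parameters, and satisfies $d_{VC}\ge\lfloor M/s\rfloor$.*

*(b) If a Boolean function of $\mathcal F(K,h,d_0)$ shatters $M$ inputs, then the same function of $\mathcal F(K,h,d)$ shatters $\lfloor d/d_0\rfloor M$ inputs, using only activity vectors that were used before.*

*Proof.* (a) Take $a$ disjoint copies and divide them into $\lceil a/s\rceil$ groups of at most $s$. Share the weights within each group. Give the copies in a group disjoint sets of $\lfloor M/s\rfloor$ of the shattered inputs.

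(b) Choose $\lfloor d/d_0\rfloor$ disjoint blocks of $d_0$ coordinates. Place one copy of the shattered set in each block, with zeros elsewhere. The weights in different blocks can be chosen independently. $\square$

### 3.1 Structured one-layer architectures

**I)** We begin with a single node class. The first lemma is the classical count (cf. [5]).

**Lemma 2.** *Let $0<y\le1$. On $n$ fixed vectors, a class of indegree $d$ produces at most $y^{-d}e^{ny}$ activity patterns. It also produces at most $3y^{-(d-1)}e^{ny}$ patterns.*

*Proof.* Consider the positivity patterns of $n$ affine functions on $\mathbb R^k$. After a small positive constant is subtracted from the functions, each original pattern occurs on an open cell of an arrangement of at most $n$ hyperplanes. There are at most $\sum_{j\le k}\binom nj\le y^{-k}(1+y)^n$ cells. Take $k=d$ for the first bound. For the second, scale the last weight into $\{-1,0,1\}$ and take $k=d-1$. $\square$

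We next need an arrangement with almost this many cells, in which each cell has few close neighbours. For odd $k\le L$ define the $L$-periodic sequence
$$\mathbf z_n=\Bigl(1,\ \bigl(\cos\tfrac{2\pi jn}{L},\sin\tfrac{2\pi jn}{L}\bigr)_{1\le j\le(k-1)/2}\Bigr)\in\mathbb R^k.$$
Any $k$ of $\mathbf z_0,\dots,\mathbf z_{L-1}$ are linearly independent, since a nonzero trigonometric polynomial of degree at most $(k-1)/2$ has fewer than $k$ zeros in a period. Below, binary vectors are added modulo 2 and $|\cdot|$ denotes their Hamming weight.

**Lemma 3.** *For each $0\le l<L$ take $\nu$ vectors $(\mathbf z_l,b)$, with all the numbers $b$ generic. Let $\mathcal P$ be the set of patterns produced on them by weights $(\mathbf v,1)$ for which no scalar product vanishes. Then*
$$\binom Lk\nu^k\le|\mathcal P|\le(\nu+1)^L,\qquad \sum_{y'\in\mathcal P}\sigma^{|y+y'|}\le\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^L\quad(y\in\mathcal P,\ 0\le\sigma<1).$$

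*Proof.* The hyperplanes $\mathbf v\cdot\mathbf z_l+b=0$ have $\binom Lk\nu^k$ vertices, each lying on exactly $k$ of them. For a generic linear functional, each vertex is the unique lowest point of the closure of some cell. This gives the lower bound.

A pattern is determined by its number of ones in each of the $L$ parallel families. This embeds $\mathcal P$ in $\{0,\dots,\nu\}^L$ and turns Hamming distance into $\ell_1$-distance. Summing over all of $\mathbb Z^L$ gives the last bound. $\square$

These vectors will be distributed at random among the nodes. The following known inequality controls the effect.

**Lemma 4.** *Let $x_1,\dots,x_N\in\{\pm1\}$ have mean $\rho$, and let $T$ be a uniformly random $w$-subset of $\{1,\dots,N\}$. Then*
$$\Bigl|\mathbb E\prod_{i\in T}x_i\Bigr|\le\bigl(\rho^2+(1-\rho^2)w/N\bigr)^{w/2}.$$

*Proof.* The cases $w\le1$ are clear. The expectation is the elementary symmetric mean $s_w$ of the $x_i$. For arbitrary real numbers and $2\le w\le N$ one has $|s_w|^{2/w}\le ws_1^2-(w-1)s_2$ [13, Section 2, footnote 5]. Insert $s_1=\rho$ and $s_2=\rho^2-(1-\rho^2)/(N-1)$. $\square$

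**II)** We now combine several classes. Their disjunction already has the right order.

**Theorem 1.** *For $d\ge3$ the disjunction of $\mathcal F(K,h,d)$ shatters $\Omega(Kd\log(2Kh))$ inputs.*

*Proof.* By Lemma 1(b) we may take $d=3$. Since
$$(\tfrac12-i^2,\,2i,\,-1)\cdot(1,j,j^2)=\tfrac12-(i-j)^2,$$
every node can serve as a *matching node*: its class stores an integer $i\ge0$, it receives an integer $j$, and it fires exactly when $i=j$. Nodes not mentioned below receive $-1$.

The first construction follows [10]. Put $b=\lfloor\log2h\rfloor$. For each class and each $l\le b$, form an input that presents to this class the $2^{b-1}\le h$ integers of $b$ bits whose $l$-th bit is 1. The disjunction is the $l$-th bit of the stored integer. Thus $Kb$ inputs are shattered.

The second construction, like that of [8], lets one node encode logarithmically many labels. Let $K\ge4$ and let $n$ be the largest power of two with $n^2\le K$. Choose one node from each of $n^2$ classes, and index these nodes by $(x,y)\in\mathbb F_n^2$. Identify field elements with strings of $\log n$ bits. Choose slopes $\sigma_j\in\mathbb F_n$ for $1\le j\le n^2/2$, using each value $n/2$ times. Input $(j,l)$ presents $j$ to node $(x,y)$ if the $l$-th bit of $y-\sigma_jx$ is 1.

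A labelling specifies a string $b_j$, and hence a line $y=\sigma_jx+b_j$, for every $j$. Any $w$ indices involve at least $\nu=\lceil2w/n\rceil\le n$ slopes. Their lines therefore cover at least $\nu n-\binom\nu2\ge w$ points. By Hall's theorem the lines have distinct representative points. Let the representative of line $j$ store $j$, and let all other classes store 0. This realizes the labelling.

So $\frac12n^2\log n=\Omega(K\log K)$ inputs are shattered. The better of the two constructions proves the theorem. $\square$

Parity loses almost nothing against the count of Lemma 2.

**Theorem 2.** *Let $t=Bh$ be sufficiently large, $\log t\le\ell\le1+\log t$, and $B\ge\ell^4/2$. Let $k$ be odd with $\ell\le k\le\ell^2$, and put $\lambda=\lceil\ell^{1/3}\rceil$ and $L=\lambda k$. Then the parity of $\mathcal F(B,h,k+1)$ shatters $M$ inputs, where*
$$Bk\bigl(\Lambda(t)-O(\ell^{-1/3})\bigr)\le M\le t^2.$$
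*All weight vectors used have the form $(\mathbf v,1)$, and no scalar product vanishes. If $L$ divides $h$, node $n$ of every class receives only vectors of the form $(\mathbf z_n,b)$.*

*Proof.* With a constant $C_1$ to be chosen, put
$$R=\lceil B/\ell^2\rceil,\qquad K=B-2R,\qquad M=\lfloor Kk(\Lambda(t)-C_1/\lambda)\rfloor,\qquad N=Mh.$$
For large $t$ we have $Kk\ell\le M\le2Kk\ell\le t^2$, and $M$ has the required size. Each class contributes a vector in $\mathbb F_2^M$, namely the parities of its nodes on the $M$ inputs. We must make every vector a sum of such contributions.

*Step 1: the main classes.* Apply Lemma 3 with $\nu=\lfloor(1-1/\lambda)N/L\rfloor$ and fix one weight vector for each pattern. We have
$$(L-k)\nu\ge(1-3/\lambda)N,\qquad k!\le ek(k/e)^k,\qquad N/k\ge(1-O(\ell^{-2}))\,t\ell.$$
Since $|\mathcal P|\ge((L-k)\nu)^k/k!$, it follows that
$$k\bigl(\Lambda(t)-O(1/\lambda)\bigr)\le\log|\mathcal P|=O(\ell^4), \tag{2}$$
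with constants independent of $C_1$. Extend the list to $N$ vectors by adding *idle* vectors $(\mathbf z_l,b)$, with $b$ so negative that all the fixed weights give negative scalar products. If $L\mid h$, do this so that each $l$ occurs $N/L$ times.

A class has $N$ *slots* $(j,n)$, one for each input $j$ and node $n$. In each of $K$ main classes, independently, distribute the list over the slots as follows.

- If $L\nmid h$, use a uniformly random bijection. All slots form one *pool*.
- If $L\mid h$, the slots with $n\equiv l\pmod L$ form pool $l$. It receives the vectors $(\mathbf z_l,b)$ by a uniformly random bijection, independently for each $l$.

In both cases the pools have a common size $N_0\ge N/L\ge t$. Every input owns equally many slots of a pool, and at most $(1-1/\lambda)N_0$ vectors of a pool are not idle.

*Step 2: the switches.* For any $\zeta\in\mathbb F_2^M$, a class can act as a *switch* contributing either $0$ or $\zeta$. Put $(\mathbf z_0,-1)$ in slot $(j,0)$ when $\zeta_j=1$, and put $(\mathbf z_n,-3)$ in every other slot $(j,n)$. Use the weights $(\eta,0,\dots,0,1)$ with $\eta\in\{0,2\}$. We make $R$ classes into switches with independent uniform vectors $\zeta$, and keep the last $R$ classes for Step 4.

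*Step 3: half of all vectors.* For fixed inputs, choose the patterns of the main classes and the states of the $R$ switches uniformly and independently. Let $Y$ be the sum of their contributions and put $f(\xi)=\mathbb E(-1)^{\xi\cdot Y}$. By Cauchy-Schwarz and Parseval, $Y$ takes at least $2^M/\sum_\xi f(\xi)^2$ values. Averaging over the random inputs gives, for $\xi\ne0$,
$$\mathbb E f(\xi)^2=2^{-R}\mu(\xi)^K,\qquad \mu(\xi)=\frac1{|\mathcal P|^2}\sum_{y,y'\in\mathcal P}\mathbb E(-1)^{\xi\cdot\phi(y+y')}\in[0,1]. \tag{3}$$
Here $\phi(y)_j$ is the parity of those coordinates of $y$ that are placed in the slots of input $j$. We show that the sum of $\mathbb Ef(\xi)^2$ over $\xi\ne0$ is $o(1)$.

Put $\rho=1-2|\xi|/M$ and $\theta=\ell^{-6}$. At most $2^{1+H(\theta)M}$ vectors $\xi$ have $|\rho|>1-2\theta$, where $H$ is the binary entropy. Since $H(\theta)M=O(B\ell^{-3}\log\ell)=o(R)$ and $R\to\infty$, they contribute $o(1)$.

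For the other $\xi$ we have $1-\rho^2\ge2\theta$. Define $\sigma>0$ by $\sigma^2=\rho^2+(1-\rho^2)\ell^{-2}$. Give slot $(j,n)$ the sign $(-1)^{\xi_j}$. These signs have mean $\rho$ in each pool. Each summand of $\mu(\xi)$ is thus a product, over the pools, of expectations as in Lemma 4, where $w$ counts the differences between $y$ and $y'$ in the pool.

If $w\le N_0/\ell^2$ in every pool, the summand has modulus at most $\sigma^{|y+y'|}$. Otherwise some pool has $N_0/\ell^2<w\le(1-1/\lambda)N_0$, and the modulus is at most
$$(1-2\theta/\lambda)^{N_0/(2\ell^2)}\le1/|\mathcal P|.$$
The last inequality follows from (2) and $N_0\ge2^{\ell-1}$. Lemma 3 now gives
$$\mu(\xi)\le\frac2{|\mathcal P|}\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^L.$$
By Hoeffding's inequality, at most $2^Me^{-\rho^2M/2}$ vectors have a given value of $\rho$. Together they contribute at most
$$2^M\Bigl(\frac2{|\mathcal P|}\Bigr)^K\exp\Bigl(Kk\Bigl[\lambda\ln\frac{1+\sigma}{1-\sigma}-\frac{\rho^2\ell}2\Bigr]\Bigr). \tag{4}$$
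If $|\rho|\le\frac12$, then $\sigma\le|\rho|+1/\ell\le0.6$, and the square bracket is at most
$$3\lambda(|\rho|+1/\ell)-\rho^2\ell/2\le\frac{9\lambda^2}{2\ell}+\frac{3\lambda}\ell=O(1/\lambda).$$
If $|\rho|>\frac12$, we use $1-\sigma^2\ge\theta$ to bound the bracket by $\lambda\ln(4/\theta)-\ell/8<0$.

By (2), the expression (4) is therefore at most $2^{(C_2-C_1)Kk/\lambda}$, with $C_2$ independent of $C_1$. Take $C_1=C_2+1$. There are at most $t^2+1$ values of $\rho$, and $Kk/\lambda\ge\ell^4$, so the total is $o(1)$. As $f(0)=1$, for some choice of inputs $Y$ takes at least $2^{M-1}$ values.

*Step 4: all vectors.* We use a standard argument from covering codes (see [4]). Suppose the set $E$ of missing vectors has density $\delta$. A further switch replaces it by $E\cap(E+\zeta)$, whose average density over $\zeta$ is $\delta^2$. Suitable choices for the last $R$ classes therefore leave density at most $2^{-2^R}$. This is less than $2^{-M}$, because $R\ge\ell^2/2>\log M$. Hence no vector is missing. $\square$

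### 3.2 Structured multi-layer architectures

Fix $m$ inputs. Once the activities of the preceding layer are given, a class of size $\alpha_i$ is evaluated on $m\alpha_i$ fixed vectors. The bounds of Lemma 2 can therefore be multiplied layer by layer. For at most $q$ nodes and at most $p\le mq$ free parameters, the choice $y=p/(mq)$ gives at most
$$(emq/p)^p \tag{5}$$
activity patterns. This count may be applied to any subset of the outputs.

**Theorem 3.** *Let $A$ be a nonempty set of outputs. Suppose at most $\tau|A|$ nodes have a path to $A$, including $A$ itself, and that they use at most $p$ free parameters. Then $u=c|A|/p$ satisfies*
$$u<1\qquad\text{or}\qquad u\le\log(eu\tau)+1/p.$$
*In particular $c=O\bigl(\frac p{|A|}\log2\tau\bigr)$.*

*Proof.* If half of all output matrices occur, then at least half of all their restrictions to the columns $A$ occur. For $u\ge1$, (5) gives $2^{c|A|-1}\le(eu\tau)^p$. The last claim follows from $\log u\le2u/3$. $\square$

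**Theorem 4.** *Let $d\ge2$ and $t=\alpha\beta/a\ge2$. Put $D=d^{\min(r,\beta)-1}$ and*
$$\Psi=d\,\min\{\beta/a,\,D\}\,\log\bigl(2\min\{t,D\}\bigr).$$
*Then $c^*=O(\Psi)$ and $d^*_{VC}+1=\Omega(\Psi)$.*

*Proof.* Every layer contains a class, so we may assume $r\le\beta$. At most $2D$ nodes have a path to a given output. Theorem 3, applied to all outputs and to one output, gives
$$c=O\Bigl(\frac{\beta d}a\log(2\min\{t,D\})\Bigr)\qquad\text{and}\qquad c=O(dD\log2D).$$
Since $D<\beta/a$ implies $D<t$, the upper bound follows.

For the lower bound we first turn Theorem 1 into an architecture with one output. If $d\ge3$, follow each layer of $n>1$ nodes by $\lceil n/d\rceil$ nodes of indegree $\min\{n,d\}$ that cover it, with all weights 1. The last node computes the disjunction.

If $d=2$, obtain a matching node from the two nodes $[i>j-\frac12]$ and $[i>j+\frac12]$, both with weights $(i,1)$, followed by a node with weights $(1,-1)$. Form these pairs within classes if $h\ge2$, and from two classes if $h=1$. Then take the disjunction as before. For $K=h=1$ use a single node.

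In either case $\Omega(Kd\log2Kh)$ inputs are shattered. For $j\ge1$, layer $j+1$ has at most $\lceil Kh/d^j\rceil$ nodes, all with equal weights. They fit into $\lceil K/d^j\rceil\le1+(K-1)2^{-j}$ classes of size at most $h$. So if $Kh\le d^{r'-1}$, we need at most $r'$ layers and $2(K-1)+r'$ classes.

Now put
$$s=\min\{a,\alpha,\lceil2aD/\beta\rceil\},\qquad B=\lfloor\beta/\lceil a/s\rceil\rfloor.$$
If $s=a$, then $B=\beta$. Otherwise $\beta/\lceil a/s\rceil\ge\beta s/(2a)\ge\min\{t/2,D\}\ge1$. In both cases $B\ge\max\{1,\beta s/(4a)\}$. Choose
$$r'=\min\{r,1+\lfloor B/2\rfloor\},\quad K=\min\{\lceil B/4\rceil,D\},\quad h=\min\{\lfloor\alpha/s\rfloor,\lfloor d^{r'-1}/K\rfloor\}.$$
Then $h\ge1$, because $\lceil B/4\rceil\le2^{\lfloor B/2\rfloor}$. Also $2(K-1)+r'\le B$. Lemma 1(a) yields
$$d^*_{VC}+1=\Omega\bigl((K/s)\,d\log2Kh\bigr).$$
From $s\le\max\{1,4aD/\beta\}$ we get $K/s\ge\min\{\beta/a,D\}/16$. If $s<a$, then $K\ge\min\{t,D\}/16$. If $s=a$, then $d^{r'-1}\ge\sqrt D$, and so $Kh\ge\min\{t/8,\sqrt D/2\}$. Since $Kh\ge1$, both cases give $\log2Kh=\Omega(\log(2\min\{t,D\}))$. $\square$

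*Remark.* The bound $O(\Psi)$ implies (1) and can be smaller by an unbounded factor. For one layer the logarithm disappears. In general, larger classes stop increasing the order of the extremal capacity once $t$ exceeds $d^{r-1}$.

For finer estimates we must apply Lemma 1(a) with almost no rounding loss.

**Lemma 5.** *Let $b$ be an integer and $\gamma\in\{4,6\}$. Suppose $t=b\alpha/a$ is sufficiently large and $b\ge\ell^\gamma$, where $\ell=\log t$. Then there is an $s\le\min\{a,\alpha\}$ such that $B=\lfloor b/\lceil a/s\rceil\rfloor$ and $h=\lfloor\alpha/s\rfloor$ satisfy*
$$B\ge\ell^\gamma,\qquad B/s\ge(1-O(\ell^{-2}))\,b/a,\qquad(1-O(1/\ell))\,t\le Bh\le t.$$

*Proof.* If $\alpha\ge\ell a$, take $s=a$. Otherwise take $s=\max\{1,\lfloor\alpha/\ell^3\rfloor\}$. Then either $s=1$ or $s\le\alpha/\ell^3<a/\ell^2$, so rounding $a/s$ and $\alpha/s$ causes relative errors at most $\ell^{-2}$. Moreover $bs/a\ge t/(2\ell^3)$. This gives $B\ge\ell^\gamma$ and bounds the relative error of the remaining rounding by $\ell^{-2}$. $\square$

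**Theorem 5.** *Let $t=\alpha\beta/a$ be sufficiently large and $\ell=\log t$. Suppose $\beta,d\ge\ell^4$ and $r\ge8+3\log_dt$. Then*
$$\frac{\beta d}a\Bigl(\Lambda(t)-O(\ell^{-1/3})\Bigr)-1\ \le\ d^*_{VC}\ \le\ c^*\ \le\ \frac{\beta d}a\Bigl(\Lambda(t)+O\Bigl(\frac{\log\ell}\ell\Bigr)\Bigr).$$

*Proof.* Put $u=ca/(\beta d)$ and assume $u\ge1$. Theorem 3 gives $u\le\log(eut)+\ell^{-4}$. Hence $u=O(\ell)$. Substituting once gives $u\le\ell+O(\log\ell)$, and substituting again gives the upper bound.

For the lower bound take $s,B,h$ from Lemma 5 with $b=\beta$ and $\gamma=4$. By Lemma 1(a), it suffices to shatter $Bd(\Lambda(t)-O(\ell^{-1/3}))$ inputs with one output and at most $B$ classes of size at most $h$.

Put $B'=B-\lceil B\ell^{-4/3}\rceil$ and let $k$ be the largest odd integer not exceeding $\ell^2$. By Theorem 2 and Lemma 1(b), the parity of $\mathcal F(B',h,d)$ shatters that many inputs. It remains to evaluate this parity with the remaining $B-B'$ classes. The usual parity circuit is too large, so we first restrict the activity vectors that occur.

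*Balancing.* Put $n_0=\lfloor\ell^4/3\rfloor$ and $\Delta=\sqrt{2n_0\ell}$. For each node number, split the $B'$ nodes with that number into $\lceil B'/n_0\rceil$ *bundles* of size at most $n_0$. There are at most $2t/n_0$ bundles.

Before applying Lemma 1(b), consider weights that realize a given labelling of the $M\le t^2$ inputs of Theorem 2. Negate each class vector independently with probability $\frac12$. No scalar product vanishes, so on each input the activities within a bundle become independent fair bits. By Hoeffding's inequality, the probability that some bundle sum on some input differs from half the bundle size by more than $\Delta$ is at most $2t^3e^{-4\ell}<\frac12$.

With probability $\frac12$ an even number of vectors is negated, and then the labelling is unchanged. Hence every labelling is realized with all bundle sums within $\Delta$ of half the bundle size. Lemma 1(b) preserves this property.

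*The later layers.* Put $n=\lfloor\min\{d,\sqrt t\}/2\rfloor\ge n_0$. Provide each hidden layer with $2n$ nodes of constant activity 0 and $n$ of constant activity 1, copied from constant inputs with weight 1. If $S$ is a sum of at most $n$ activities and $0\le j\le n$, then $[S>j]$ is computed by a node with $n$ weights $+1$ and $n$ weights $-1$. Connect $j$ of its negative edges to ones, and all spare edges to zeros.

Let $j_0,\dots,j_1$ be the permitted values of a bundle sum $S$. In the second layer use the nodes $[S>j]$ for $j_0\le j<j_1$. Exactly $S-j_0$ of them fire. Over all bundles this takes $O(t\Delta/n_0)=O(t\ell^{-3/2})$ nodes. Their parity differs from the desired parity by a constant, which does not affect shattering.

Now apply the usual circuit repeatedly. Split the current bits into as few groups of size at most $n$ as possible. For a group with sum $S$, compute $[S>j]$ for $0\le j<n$, and then compute $S\bmod2$ with the weights $(1,-1,1,\dots)$. After at most $\lceil\log_nt\rceil$ rounds one bit remains. As $n\ge\min\{d,\sqrt t\}^{2/3}$, the total depth is at most $8+3\log_dt$.

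We have added $O(t\ell^{-3/2}+n\ell)=O(t\ell^{-3/2})$ nodes, with at most two different weight vectors per layer. They fit into $O(B\ell^{-3/2}+\ell)$ classes of size at most $h$. For large $t$ this is at most $B-B'$. $\square$

If only the number $p$ of free parameters is prescribed, the choice of indegree matters. Small indegrees allow more classes, but each class loses one parameter to scaling. This trade-off cancels the term $\log\log t$.

**Theorem 6.** *Let $\tau=p\alpha/a$ be sufficiently large and $p\ge\log^6\tau$. Among architectures with $a$ outputs, at most $p$ free parameters and class sizes at most $\alpha$, the largest capacity and the largest Vapnik-Chervonenkis dimension both equal*
$$\frac pa\bigl(\log\tau+O(1)\bigr)+O(1).$$

*Proof.* Put $\ell=\log\tau$. Suppose there are $xp$ classes, so that $0<x\le1$ and $x\tau\ge1$. Let $u=ca/p$, which we may assume is at least 1. Multiplying the second bounds of Lemma 2 with $y=1/(ux\tau)$ gives
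$$2^{up-1}\le3^{xp}(ux\tau)^{(1-x)p}e^p.$$
Hence $u\le(1-x)\log(ux\tau)+O(1)$. It follows first that $u=O(\ell)$, and then that
$$u\le\ell-x\ell+\log(1+x\ell)+O(1)\le\ell+O(1).$$

For the lower bound apply Lemma 5 with $b=p$ and $\gamma=6$, and call the resulting numbers $s,P,h$. Take $k$ odd with $\ell\le k\le\ell+2$, and put $B=\lfloor P/(k+C_3)\rfloor$ for a constant $C_3$. Then $Bh=\Theta(\tau/\ell)$, so $\Lambda(Bh)=\ell+O(1)$. Also $Bk=P(1-O(1/\ell))$. Theorem 2, with $\log(Bh)$ in place of $\ell$, shows that the parity of $\mathcal F(B,h,k+1)$ shatters $P(\ell-O(1))$ inputs.

Compute this parity by a binary tree, using
$$y\oplus y'=\bigl[\,[y-y'>0]+[y'-y>0]>0\,\bigr] \tag{6}$$
and copying unpaired bits. The tree has $O(Bh)$ nodes of indegree at most 2. It has $O(\ell)$ layers, with at most two weight vectors in each. It therefore fits into $O(B)$ classes of size at most $h$. For a suitable absolute $C_3$, the whole architecture has at most $B(k+C_3)\le P$ free parameters. Lemma 1(a) completes the proof. $\square$

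So far the first-layer nodes have had disjoint inputs. We finally consider a *time delay layer*, in which $K$ filters of length $\kappa$ move in steps of one along the same $I$ input sequences. Its node $(i,n)$ has activity
$$\Bigl[\,\sum_{\chi=1}^I\sum_{s=0}^{\kappa-1}w_i(\chi,s)\,x_\chi(n+s)>0\Bigr],\qquad1\le i\le K,\quad0\le n<ah.$$
We divide the positions $n$ into $a$ consecutive *runs* of length $h$.

**Theorem 7.** *Let the first layer of an architecture be a time delay layer with $1\le K\le I$. Put $p=KI\kappa$, $t=Kh$ and $\ell=\log t$. Suppose $t$ is sufficiently large and $\ell^8\le\kappa\le h/\ell^5$. Suppose the later layers have at most $at^2$ nodes and $p/\ell^2$ free parameters, and can output the parities of the first-layer activities in the $a$ runs. Then both $c$ and $d_{VC}$ equal*
$$\frac pa\bigl(\Lambda(t)+O(\ell^{-1/3})\bigr)+O(1).$$

The trees (6), with equal weight vectors shared within each layer, satisfy the hypothesis on the later layers. The theorem includes a single filter moving along a single sequence.

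*Proof.* Apply (5) separately to the first layer and to the later layers. If $u=ca/p\ge1$, then
$$u\le\log(eut)+\ell^{-2}\log(eu\ell^2t^2)+1/p.$$
The upper bound follows as in Theorem 5.

For the lower bound let $k$ be the largest odd integer not exceeding $\ell^2$. Put $L=\lceil\ell^{1/3}\rceil k$ and $S=\lceil\ell^4\rceil$. Let $h'$ be the largest multiple of $L$ with $S(h'+\kappa)\le h$, so that $Sh'=(1-O(1/\ell))h$. Take the $M$ inputs that Theorem 2 provides for $\mathcal F(KS,h',k+1)$, and index its classes by pairs $(i,j)$ with $i\le K$, $j\le S$. We simulate this architecture.

*Carriers.* Put $J=\lfloor(\kappa-1)/k\rfloor$ and $\omega=\exp(2\pi\sqrt{-1}/L)$. For $1\le\gamma\le J$, *carrier* $\gamma$ is the real sequence
$$n\mapsto\gamma^n\sum_{|l|\le(k-1)/2}\omega^{ln}.$$
Identify the weights of a filter on one sequence with the polynomial $U(X)=\sum_sw(s)X^s$. Its response to carrier $\gamma$ at position $n$ is $\gamma^n\sum_lU(\gamma\omega^l)\omega^{ln}$.

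The $Jk\le\kappa-1$ points $\gamma\omega^l$ are distinct and closed under conjugation. By interpolation, for any $\mathbf v_1,\dots,\mathbf v_J\in\mathbb R^k$ some real filter has response $\gamma^n\mathbf v_\gamma\cdot\mathbf z_n$ to carrier $\gamma$, for all $\gamma$ simultaneously. The monic polynomial $Q$ with these roots is also a real filter, and its response to every carrier is zero. Any prescribed finite sequence is the response of $Q$ to some signal, which can be found recursively.

*Inputs.* From the $IJ$ pairs (input sequence, carrier), form $\lfloor IJ/S\rfloor$ disjoint groups of $S$ pairs. For each group and each of the $M$ inputs, build a *word* of length $h$ containing $S$ segments of length $h'+\kappa$. If the $j$-th pair of the group is $(\chi,\gamma)$, segment $j$ holds carrier $\gamma$ on sequence $\chi$, with time counted from the start of the segment. All other entries are zero. The first $h'$ positions of each segment are called *used*; their windows lie inside the segment.

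There are $M\lfloor IJ/S\rfloor\ge p(\Lambda(t)-O(\ell^{-1/3}))$ words. Concatenate them $a$ at a time, discarding any remainder, and append $\kappa-1$ zeros. This gives preliminary network inputs.

Given a labelling of the words, Theorem 2 supplies a weight vector $(\mathbf v,1)$ for each group and each class $(i,j)$. By interpolation, choose filter $i$ so that it responds with $\gamma^n\mathbf v\cdot\mathbf z_n$ at the used position $n$ of segment $j$ in the words of that group. Fix one such choice for each of the finitely many labellings. Let $Z$ exceed the moduli of all the resulting responses, at all positions.

*Offsets.* At a used position prescribe for filter $i$ the offset $\gamma^nb$, where $(\mathbf z_n,b)$ is the vector received by node $n$ of class $(i,j)$. At every other position prescribe $-Z$. In each network input, add to sequence $i$ the multiple $\varepsilon x$ of a signal $x$ whose $Q$-response equals these offsets. Add $Q/\varepsilon$ to the weights of filter $i$ on sequence $i$. This step uses $K\le I$, and the modified inputs do not depend on the labelling.

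A used node now has weighted sum $\gamma^n(\mathbf v\cdot\mathbf z_n+b)+o(1)$ as $\varepsilon\to0$. For small $\varepsilon$ it behaves like the simulated node. Any other node has weighted sum $\eta/\varepsilon+\eta'+o(1)$, where $\eta'<0$ and $\eta$ does not depend on the labelling. For small $\varepsilon$ its activity is therefore independent of the labelling. The parities of the runs thus equal the prescribed labels plus a fixed binary matrix, and the inputs are shattered. $\square$

Conventional architectures with one output are the case $\alpha=a=1$. For at most $q$ nodes, indegrees at most $d$, where $d\ge\log^4q$, and unrestricted depth, Theorem 5 gives the largest Vapnik-Chervonenkis dimension as
$$qd\,(\log q+\log\log q+\log e+o(1)).$$
If only the number $W$ of weights is prescribed, Theorem 6 gives $W\log W+O(W)$. The latter formula also holds for arbitrary acyclic wiring with adjustable thresholds counted as weights. In the upper bound one processes the nodes in topological order, and in the construction only $C_3$ changes.

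## 4 Conclusion

The extremal capacity of structured threshold architectures is given, up to absolute constants and rounding, by Theorem 4. When the number of classes and the indegree are at least $\log^4t$ and the depth is sufficient, each free parameter stores $\log_2(et\log_2t)+o(1)$ output bits. At this precision it makes no difference whether half of the output matrices or all of them must be realized. Under the conditions of Theorem 7, overlapping windows cause no loss either.

The lower bounds use specially chosen real inputs, as the definition of capacity permits, and make no assertion about typical data. We have not determined the finer terms for bounded indegree or for networks with only two layers, nor the true size of the error term in Theorem 5.
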